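# Horizon-Free Causal Transport and the Exact Price of Relaxing Bi-causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under every bi-causal coupling, two random walks with different step laws separate at rate at least $\sqrt n$. We show that an arbitrarily small Kullback–Leibler (KL) violation per step removes this growth entirely, provided the means and covariances agree. More generally, a Markov random walk in $\mathbb R^d$ can be converted online into any other with the same mean and long-run covariance. The output has exactly the prescribed path law, and its distance to the input is tight over all times. If the long-run cumulants first differ at order $p$, the $q$-th moment of this distance can be kept bounded if and only if $q<p-2$. For independent steps, we determine the sharp trade-off between tracking error and violation of bi-causality. With penalty $\beta$, the optimal long-run cost of a causal simulator is asymptotic to $\sqrt{2\beta}\,\mathsf T$, where $\mathsf T$ is a barycentric weak transport cost between the step laws. This holds for the quadratic cost when $p\ge5$, and for its truncations when $p\ge3$.

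## 1 Introduction

A coupling of two time series can be used as a simulator: one series is observed, and the other is generated from it step by step. Cao, Hoekstra, Xu, Xu and Zhang (2026) compute such simulators by replacing the bi-causal constraints with KL penalties. They test the method on random walks with a tracking cost and on autoregressions with Gaussian and Beta innovations. They also use it to convert a series with one law into a series with another.

Their theory fixes the horizon, while their motivation is the long-horizon regime. This leaves two basic questions. How closely can a simulator with exactly the right law follow the observed series as the horizon grows? And how much does a small violation of bi-causality buy?

The familiar error bounds all grow with time. Bi-causal couplings of different random walks have error at least of order $\sqrt n$. The construction of Komlós, Major and Tusnády (1975, 1976) achieves $\log n$, but it looks arbitrarily far into the future. We show that the error at time $n$ need not grow at all, even without looking ahead.

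**Our work and contributions.**

*Bounded tracking error.* For Markov random walks, a difference in mean or long-run covariance is the only obstruction to a causal coupling with tight error (Theorem 1). For example, Gaussian noise can be turned online into exactly independent fair signs so that the accumulated rounding error has uniformly bounded expectation. We also identify exactly which moments of the error can be bounded.

*The exact price of bi-causality.* For independent steps, a violation of order $R^{-2}$ nats per step buys an error of order $R$ at all times. Both marginal laws and one direction of causality remain exact. We prove that this rate is optimal and find the constant (Theorem 2). The bi-causal problem is governed by the Wasserstein distance between the step laws, whereas the relaxed problem is governed by a weak transport cost.

*Consequences.* In the random-walk hedging problem, any penalty $\beta=o(N^2)$ loses asymptotically all of the bi-causal price. No test of the marginal laws can detect this (Corollary 1). In time series debiasing, averages over all windows of length $m$ can be preserved to order $1/m$ (Corollary 2).

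**Related literature.** Causal transport was developed by Lassalle (2018) and Backhoff et al. (2017). Long-horizon bi-causal problems are studied by O'Connor et al. (2022) for finite chains and by Gunasingam and Wong (2026) for Gaussian processes. Bartl et al. (2025) relax bi-causality through a time delay and obtain a Donsker theorem.

The closest results in probability are strong approximations, including those of Berkes et al. (2014) and Merlevède and Rio (2015) for dependent sequences. They control the running maximum of the error and impose no causality. Our bounds concern the error at each time, which is what additive transport costs measure. They are therefore compatible with the logarithmic almost sure lower bound of Bártfai (1966). We know of no earlier general construction of causal couplings with tight error.

Several ingredients are classical. Building a coupling from a prescribed filter goes back to Rogers and Pitman (1981) and Diaconis and Fill (1990). We use the telescoping sum of Lindeberg (1922), the spectral method of Nagaev (1957), and the Monte Carlo device known as Russian roulette. The link between tightness and coboundaries is due to Schmidt (1977). Steering a process without changing its own law is familiar from Kyle (1985) and from posterior matching (Shayevitz and Feder 2011). Barycentric costs are studied by Gozlan et al. (2017) and Gozlan and Juillet (2020). The new step is to weight the terms of Lindeberg's sum by bounded martingales so that it becomes a positive, exact filter.

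**Paper organization.** Section 2 gives the setting. Sections 3 and 4 state the two main theorems, Section 5 gives applications, and Section 6 concludes. The appendices contain the proofs of the lemmas and theorems.

## 2 Causal transport of Markov random walks

### 2.1 Set-up and notation

**Sequential data.** The *input* is a Markov random walk on a finite state set $E$. Given the past, the pair $(S_n,X_n)\in E\times\mathbb R^d$ has law $T(S_{n-1};\cdot)$, and $Y_n=X_1+\dots+X_n$. Its path law is $\mu$. The *output* is another such walk, written with primes. When $E$ and $E'$ are singletons, the steps are i.i.d. with laws $\nu$ and $\nu'$.

**Assumption 1.** Both state chains are irreducible and start from their stationary laws $\varpi$ and $\varpi'$. All steps have finite moments of every order. The matrix $\Sigma$ defined below is positive definite.

**Long-run cumulants.** Let $P_\theta(s,s_1)=\int e^{i\theta\cdot x}\,T(s;s_1,dx)$. The eigenvalue $1$ of $P_0$ is simple. Hence, for small $\theta$, there are smooth $\lambda(\theta)$, $l_\theta$ and $h_\theta$ with
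$$
l_\theta P_\theta=\lambda(\theta)l_\theta,\qquad P_\theta h_\theta=\lambda(\theta)h_\theta,\qquad l_\theta\mathbf 1=\varpi h_\theta=1 .
$$
They equal $1$, $\varpi$ and $\mathbf 1$ at $\theta=0$, and replacing $\theta$ by $-\theta$ conjugates them. The expansion
$$
\log\lambda(\theta)=i\,\bar x\cdot\theta-\tfrac12\theta^\top\Sigma\theta+O(|\theta|^3)
$$
defines the mean $\bar x$ and the long-run covariance $\Sigma$. Its higher coefficients give the long-run cumulants.

Let $p\in\{1,2,\dots,\infty\}$ be the lowest order at which the Taylor series of $\lambda$ and $\lambda'$ differ. Thus $p\ge3$ means that the means and long-run covariances agree. For i.i.d. steps, $p$ is the lowest order at which the moments of $\nu$ and $\nu'$ differ.

**Couplings.** A coupling realizes both walks, with their exact laws, as adapted processes on a space with filtration $(\mathcal F_n)$. It is *causal* if
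$$
\operatorname{Law}(S_n,X_n\mid\mathcal F_{n-1})=T(S_{n-1};\cdot)\qquad\text{for all }n .
$$
It is *bi-causal* if the analogous identity also holds for the output. Both properties pass to the natural filtration of the pair.

Let $\mathcal G_n$ be the history of the output alone. The *tracking error* is
$$
D_n=D_0+Y_n-Y_n',
$$
where the initial offset $D_0$ is $\mathcal F_0$-measurable and is chosen as part of the coupling. For $q>0$, the causal transport cost over horizon $N$, which involves no offset, is
$$
W_{\rm c}(N,q)=\inf_{\rm causal}\ \mathbb E\sum_{n=1}^N|Y_n-Y_n'|^q .
$$

**The bi-causal benchmark.** For i.i.d. steps with equal means, $Y-Y'$ is a martingale under every bi-causal coupling. Therefore
$$
\mathbb E|Y_n-Y_n'|^2=\sum_{k\le n}\mathbb E|X_k-X_k'|^2\ \ge\ n\,\mathcal W_2^2(\nu,\nu'),\tag{1}
$$
where $\mathcal W_2$ is the Wasserstein distance. Independent optimally coupled pairs give equality.

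### 2.2 A filtering representation

For a density $f$ on $E\times\mathbb R^d$, write $(fT)(s_1,z)=\sum_s\int f(s,z-x)\,T(s;s_1,dx)$. Causal couplings can be obtained from positive solutions of one linear equation.

**Lemma 1 (Realizing a filter).** Let $f_n$ be strictly positive probability densities on $E\times\mathbb R^d$ that depend measurably on the output history up to time $n$. Suppose that $f_0$ has first marginal $\varpi$ and that
$$
\mathbb E_{\mu'}[f_n\mid\mathcal G_{n-1}]=f_{n-1}T\qquad(n\ge1).\tag{2}
$$
Then there is a causal coupling in which $f_n$ is the conditional density of $(S_n,D_0+Y_n)$ given $\mathcal G_n$.

## 3 Horizon-free tracking

**Theorem 1 (Bounded tracking error).** Let Assumption 1 hold.

1. If $0<q<p-2$, there are a causal coupling and a constant $C$ such that
$$
\sup_{n\ge0}\mathbb P(|Y_n-Y_n'|>x)\le Cx^{-q}\qquad\text{for all }x>0 .
$$
There is also a causal coupling indexed by $\mathbb Z$ in which $(S_n,X_n,S_n',X_n',D_n)$ is stationary, $X_n-X_n'=D_n-D_{n-1}$, and $\mathbb P(|D_0|>x)\le Cx^{-q}$.
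2. If $3\le p<\infty$ and $q\ge p-2$, then $W_{\rm c}(N,q)/N\to\infty$.
3. If $p\le2$, there is $c>0$ such that, for all large $n$, every coupling satisfies $\mathbb P(|Y_n-Y_n'|>c\sqrt n)\ge c$.

In particular, a causal coupling with tight error exists if and only if the means and long-run covariances agree. Moreover, $W_{\rm c}(N,q)=O(N)$ if and only if $q<p-2$.

**Remark 1 (Proof sketch).** Consider i.i.d. steps. We would like the filter to be a fixed profile $\rho$ centered at $Y_n'$. This guess violates (2) by the signed density $\rho*(\nu-\nu')$. Letting each defect evolve under the input dynamics gives the exact solution
$$
f_n=\rho(\cdot-Y_n')+\sum_{k<n}M_{k,n}\,G_{n-1-k}(\cdot-Y_k'),\qquad G_t=\rho*(\nu-\nu')*\nu^{*t},
$$
with $M_{k,n}=1$. The $L^1$ norm of $G_t$ is of order $t^{-p/2}$, which is summable for $p\ge3$.

This solution can be negative, because an unusually fast move of the output leaves old defects where $\rho$ is small. However, every $G_t$ has total mass zero. We may therefore let $M_{k,\cdot}$ be *any* bounded martingale starting at $1$, without affecting (2) or the total mass. We choose one that vanishes once the output leaves a nearly parabolic region around $Y_k'$. A profile with polynomial tails then dominates all surviving defects.

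**Remark 2 (Beyond the Markov setting).** Let the input steps be i.i.d. and centered. For $q<1$, the tail bound on $Y_n-Y_n'$ also holds when the output is any martingale whose steps have conditional covariance $\Sigma$ and uniformly bounded conditional moments of every order. The one change needed is given at the end of Appendix B.2.

## 4 The KL-relaxed problem

In this section the steps are i.i.d., $\nu\ne\nu'$, and $p\ge3$.

### 4.1 Relaxed formulation

Let $Q_n^{(1)}$ and $Q_n^{(2)}$ be the conditional laws of $X_n$ and $X_n'$ given $\mathcal F_{n-1}$. Define
$$
\mathrm{KL}^{(1)}_n=\mathbb E\,\mathrm{KL}(\nu,Q_n^{(1)}),\qquad \mathrm{KL}^{(2)}_n=\mathbb E\,\mathrm{KL}(\nu',Q_n^{(2)}),
$$
where $\mathrm{KL}(\alpha,\alpha')=\int\log(d\alpha/d\alpha')\,d\alpha$.

These are the one-step divergences of Cao et al. (2026), used with two differences. We average them under the coupling instead of under $\mu\otimes\mu'$, and we keep both path laws exact. A coupling is then causal exactly when all $\mathrm{KL}^{(1)}_n$ vanish, and bi-causal when all $\mathrm{KL}^{(2)}_n$ vanish as well. All results below also hold with the arguments of KL reversed, which corresponds to transfer entropy (Schreiber 2000).

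For a penalty $\beta>0$ and a truncation level $L\in(0,\infty]$, set
$$
\Psi(\beta,L)=\inf_{\rm causal}\ \limsup_{N\to\infty}\frac1N\sum_{n=1}^N\Big(\mathbb E\big[|D_n|^2\wedge L\big]+\beta\,\mathrm{KL}^{(2)}_n\Big).
$$
Truncation is needed for $p\le4$, by Theorem 1. Let $\Psi_2(\beta,L)$ be the same infimum taken over all couplings, with penalty $\beta(\mathrm{KL}^{(1)}_n+\mathrm{KL}^{(2)}_n)$.

### 4.2 Sharp asymptotics

For a coupling $\gamma$ of $\nu$ and $\nu'$, define
$$
r_\gamma(x')=x'-\mathbb E_\gamma[X\mid X'=x'],\qquad A_\gamma=\int r_\gamma r_\gamma^\top\,d\nu',\qquad \mathsf T=\inf_\gamma\operatorname{tr}\big(A_\gamma^{1/2}\big).
$$
For $d=1$, $\mathsf T^2$ is the quadratic barycentric weak transport cost. Equality of means and covariances gives $\mathbb E_\gamma|X-X'|^2=2\,\mathbb E[X'\cdot r_\gamma(X')]$, so $\mathsf T>0$.

**Theorem 2 (The price of bi-causality).** Let Assumption 1 hold.

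1. Fix $0<q<p-2$. For every large $R$ there is a causal coupling such that, for all $n$ and $x>0$,
$$
\mathbb P(|D_n|>x)\le C(R/x)^q,\qquad \mathrm{KL}_n^{(2)}\le C/R^2 .
$$
The constant $C$ does not depend on $R$.
2. For every $\epsilon>0$ and every sufficiently large fixed $\ell<\infty$,
$$
\mathsf T-\epsilon\ \le\ \liminf_{\beta\to\infty}\frac{\Psi(\beta,\ell\sqrt\beta)}{\sqrt{2\beta}}\ \le\ \limsup_{\beta\to\infty}\frac{\Psi(\beta,\ell\sqrt\beta)}{\sqrt{2\beta}}\ \le\ \mathsf T .
$$
If $p\ge5$, then $\Psi(\beta,\infty)\sim\sqrt{2\beta}\,\mathsf T$.
3. Relaxing both directions does not change the order. For large fixed $\ell$, $\Psi_2(\beta,\ell\sqrt\beta)\asymp\sqrt\beta$ as $\beta\to\infty$.

For example, converting standard Gaussian steps into fair signs has $\mathsf T=1-\sqrt{2/\pi}$. Converting fair signs into standard Gaussian steps $Z$ has $\mathsf T^2=\mathbb E(|Z|-1)_+^2$.

**Remark 3 (Proof sketch).** An observer of the output sees $X_n'$ and infers that the error has moved by $-r_\gamma(X_n')$ on average. The observer's estimate of the error is a martingale, so these moves must be cancelled. This requires $X_n'$ to reveal information about $D_{n-1}$, which is what the KL term charges for. With error profile $\rho$, the charge is half the $A_\gamma$-weighted Fisher information of $\rho$. A Gaussian profile with a small polynomial tail is asymptotically optimal.

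## 5 Applications

### 5.1 Robust hedging

Cao et al. (2026) interpret the bi-causal cost of $\sum_{n\le N}|Y_n-Y_n'|^2$ as a subhedging price. By (1), it equals $\frac12N(N+1)\mathcal W_2^2(\nu,\nu')$.

**Corollary 1.** In the setting of Section 4, let $\beta_N=o(N^2)$. There are causal couplings with
$$
\sum_{n\le N}\big(\mathbb E|Y_n-Y_n'|^2+\beta_N\mathrm{KL}_n^{(2)}\big)=o(N^2).
$$

*Proof.* Use Theorem 2(1) with $R\to\infty$ and $\beta_N/N\ll R^2\ll N$. The total penalty is $O(\beta_NN/R^2)=o(N^2)$. Uniformly in $n\le N$, the variable $(Y_n-Y_n')/\sqrt N$ tends to zero in probability and is bounded in $L^4$. It therefore tends to zero in $L^2$. ∎

These couplings have exact path marginals. Checking each generated series against its target law therefore cannot show that a penalty is large enough.

### 5.2 Time series debiasing

Consider $U_n=aU_{n-1}+\varepsilon_n$ and $U_n'=a'U_{n-1}'+\varepsilon_n'$, started at zero, with $|a|,|a'|<1$. Suppose that the innovations are i.i.d. with all moments finite. Suppose also that $\varepsilon_n/(1-a)$ and $\varepsilon_n'/(1-a')$ have the same mean and the same positive definite covariance.

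**Corollary 2.** For every $q\in(0,1)$, the series $U'$ can be generated causally from $U$, with its exact law, so that for all $n$, $m$ and $x>0$,
$$
\mathbb P\Big(\Big|\frac1m\sum_{k=n+1}^{n+m}(U_k-U_k')\Big|>\frac xm\Big)\le Cx^{-q}.
$$

*Proof.* We have $(1-a)\sum_{k\le n}U_k=\sum_{k\le n}\varepsilon_k-aU_n$, and $U_n$ is bounded in $L^2$. The same holds for $U'$. Apply Theorem 1 to the rescaled innovations. ∎

After an affine normalization, this covers the unimodal Gaussian and Beta autoregressions of Cao et al. (2026). When the rescaled innovation laws differ, the argument for (1) shows that every bi-causal simulator has root mean square error at least of order $m^{-1/2}$.

## 6 Discussion

For Markov random walks, the mean and the long-run covariance are the only quantities that online conversion with tight error must preserve. Higher cumulants determine only the tail of the error. For independent steps, bi-causality is a singular limit: the typical error is bounded for every positive information budget, and it diverges at an exactly known rate as the budget vanishes.

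The results are structural. We do not bound the cost of evaluating the simulator, and the constants depend on the dimension. The sharp constant in Theorem 2 concerns the steady state, with a free initial offset. The corresponding constant for $\Psi_2$ remains open.

## Appendix A Omitted proofs in Section 2

*Proof of Lemma 1.* Draw $S_0'\sim\varpi'$, and then draw $(S_0,D_0)\sim f_0$.

At step $n$, draw $(S_n,X_n)$ from $T(S_{n-1};\cdot)$ with fresh randomness, which ensures causality. Put $Z_n=(S_n,D_0+Y_n)$. Write $f_n(\cdot\,;\xi)$ for $f_n$ when the next output $(S_n',X_n')$ equals $\xi$. Draw this output from
$$
\frac{f_n(Z_n;\xi)}{(f_{n-1}T)(Z_n)}\,T'(S_{n-1}';d\xi),
$$
which is a probability measure by (2).

Suppose that $Z_{n-1}$ has density $f_{n-1}$ given $\mathcal G_{n-1}$. Then $Z_n$ has conditional density $f_{n-1}T$, and $(Z_n,\xi)$ has conditional law $f_n(z;\xi)\,dz\,T'(S_{n-1}';d\xi)$. Hence the output follows $T'$ in its own filtration, and $Z_n$ has density $f_n$ given $\mathcal G_n$. Induction completes the proof. ∎

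## Appendix B Omitted proofs in Section 3

We write $\widehat f(\theta)=\int e^{i\theta\cdot w}f(w)\,dw$. Whenever $p\ge3$, here and in Appendix C, we subtract the common mean from all steps. We then fix $\theta_0>0$ so that the spectral data are smooth and $0<|\lambda(\theta)|\le e^{-c|\theta|^2}$ for $|\theta|\le\theta_0$.

### B.1 Supporting lemmas

**Lemma B.1 (Decay of defects).** Let $\widehat\varphi\in C_c^\infty$. Let $b$ be smooth on $\{|\theta|\le\theta_0\}$, with $b(\theta)=O(|\theta|^m)$ for an integer $m\ge0$. For large $a$ and an integer $t\ge0$, define $G$ by $\widehat G(\theta)=\widehat\varphi(a\theta)b(\theta)\lambda(\theta)^t$, and put $\sigma=\sqrt{a^2+t}$. Then, for every $k\ge0$ and $B>0$,
$$
|\nabla^kG(w)|\le C\sigma^{-d-m-k}(1+|w|/\sigma)^{-B}.
$$
The constant is independent of $a$ and $t$. It depends on $b$ only through bounds on finitely many derivatives.

*Proof.* Consider the three factors of $F(u)=\widehat G(u/\sigma)$.

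- All derivatives of $\widehat\varphi(au/\sigma)$ are bounded, since $a\le\sigma$.
- The function $b(u/\sigma)$ and its derivatives are bounded by $C\sigma^{-m}(1+|u|)^m$.
- All derivatives of positive order of $t\log\lambda(u/\sigma)$ are bounded by $C(1+|u|)$, since $\nabla\lambda(0)=0$ and $t\le\sigma^2$.

On the support of $F$ we have $a|u|/\sigma\le C$. Thus $|\lambda(u/\sigma)|^t\le e^{-ct|u|^2/\sigma^2}\le Ce^{-c|u|^2}$ there. Every derivative of $F$ is therefore bounded by $C\sigma^{-m}e^{-c|u|^2/2}$. Fourier inversion and integration by parts give the claim. ∎

**Lemma B.2 (Stationary limits).** Suppose that, along a sequence $N\to\infty$, there are causal couplings for which the laws $\frac1N\sum_{n\le N}\operatorname{Law}(D_n)$ are tight. Then there is a stationary causal coupling indexed by $\mathbb Z$, with $D_n-D_{n-1}=X_n-X_n'$, in which $\operatorname{Law}(D_0)$ is a weak limit point of these laws.

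*Proof.* Shift $(S,X,S',X',D)$ by an independent uniform time in $\{1,\dots,N\}$, and pad it with constants outside its range. The resulting laws on two-sided sequences are tight. Every limit point is stationary, has the two prescribed marginal laws, and satisfies the increment identity.

Let $F$ be a bounded continuous function of finitely many coordinates before time $k$, and let $H$ be bounded and continuous. The identity $\mathbb E[F\,H(S_k,X_k)]=\mathbb E[F\,(TH)(S_{k-1})]$ holds for the shifted sequences up to $O(1/N)$. It passes to the limit because $E$ is finite. This is causality. ∎

### B.2 Proof of Theorem 1(1)

<u>Step 1: The profile.</u> Fix a probability density $\varphi$ with $\widehat\varphi\in C_c^\infty$ and $\varphi(0)>0$. The normalized square of a suitable real function with Fourier transform in $C_c^\infty$ is an example. Fix $\eta\in(0,1)$. For large $R$, set
$$
\rho(w)=\sum_{j\ge0}\omega_j\,(2^jR)^{-d}\varphi\Big(\frac{w}{2^jR}\Big),\qquad \omega_0=1-\eta,\quad \omega_j=\eta(2^q-1)2^{-qj}\ \ (j\ge1).
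$$
With constants independent of $R$,
$$
\rho(w)\asymp R^q(R+|w|)^{-d-q},\qquad|\nabla^k\rho|\le C_kR^{-k}\rho .\tag{3}
$$
The upper bounds follow from the rapid decay of $\varphi$ and its derivatives. For the lower bound, keep the first term for which $w/(2^jR)$ lies in a fixed ball on which $\varphi\ge\varphi(0)/2$.

<u>Step 2: The martingale weights.</u> Choose a finite integer $m\le p$ with $q<m-2$. Then choose $\delta>0$ so small that
$$
\kappa:=m-q-2\delta(d+q)>2 .
$$
Define
$$
\mathcal A_k=\{|Y_{k+t}'-Y_k'|\le Kt^{1/2+\delta}\text{ for all }t\ge1\}.
$$
By the Poisson equation on $E'$, the walk $Y'$ is a martingale with bounded conditional variances plus a bounded term. Doob's inequality on dyadic ranges of $t$ gives $\mathbb P(\mathcal A_k^c\mid\mathcal G_k)\le CK^{-2}\sum_{i\ge0}2^{-2\delta i}$. Fix $K$ so that this is at most $1/2$. Under $\mu'$, define
$$
M_{k,n}=\frac{\mathbb P(\mathcal A_k\mid\mathcal G_n)}{\mathbb P(\mathcal A_k\mid\mathcal G_k)}\qquad(n\ge k).
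$$
This is a martingale in $n$, with $M_{k,k}=1$ and $0\le M_{k,n}\le2$. It vanishes if the inequality defining $\mathcal A_k$ has failed by time $n$.

<u>Step 3: An exact solution of (2).</u> For $s\in E$ and $s'\in E'$, define real functions $\Lambda^{s,s'}$ and $G_t^{s,s'}$ by
$$
\widehat{\Lambda^{s,s'}}=\widehat\rho\;l_\theta(s)\,h_\theta'(s'),\qquad\widehat{G_t^{s,s'}}=\widehat{\Lambda^{s,s'}}\,(\lambda-\lambda')\lambda^t .
$$
These are well defined for large $R$, because $\widehat\rho$ is then supported in $\{|\theta|<\theta_0\}$. Set
$$
f_n(s,z)=\Lambda^{s,S_n'}(z-Y_n')+\sum_{k=0}^{n-1}M_{k,n}\,G^{s,S_k'}_{n-1-k}(z-Y_k').\tag{4}
$$
Put $B_n=e^{i\theta\cdot Y_n'}h_\theta'(S_n')$. Then $\widehat f_n(s,\theta)=\widehat\rho(\theta)\,l_\theta(s)\,H_n$, where
$$
H_n=B_n+(\lambda-\lambda')\sum_{k<n}M_{k,n}\lambda^{n-1-k}B_k .
$$
Since $\mathbb E[B_{n+1}\mid\mathcal G_n]=\lambda'B_n$ and $M_{n,n}=1$,
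$$
\mathbb E[H_{n+1}\mid\mathcal G_n]=\lambda'B_n+(\lambda-\lambda')\Big(B_n+\sum_{k<n}M_{k,n}\lambda^{n-k}B_k\Big)=\lambda H_n .
$$
Also $\widehat{f_nT}=\widehat f_nP_\theta=\lambda\widehat f_n$. This proves (2). Setting $\theta=0$ gives $\int f_n(s,z)\,dz=\varpi(s)$.

<u>Step 4: Positivity.</u> Apply Lemma B.1 with $B=d+q$ to the $j$-th component of $G_t^{s,s'}$, for which $\sigma^2=4^jR^2+t$. If $|z|\le K(t+1)^{1/2+\delta}$, then
$$
R+|w|\le(1+K)\,\sigma^{1+2\delta}\,(1+|w+z|/\sigma).
$$
The $k$-th derivative of that component at $w+z$ is therefore at most $C\sigma^{-\kappa-k}(R+|w|)^{-d-q}$. Sum with the weights $\omega_j$ and use (3). For $k\le2$ and such $z$, we obtain
$$
|\nabla^kG_t^{s,s'}(w+z)|\le\epsilon_tR^{-k}\rho(w),\qquad\epsilon_t=CR^{-q}(R^2+t)^{-\kappa/2}.\tag{5}
$$
Since $\kappa>2$,
$$
\sum_t\epsilon_t\le CR^{-q},\qquad\Big(\sum_t\epsilon_t^2\Big)^{1/2}\le CR^{-1-q}.\tag{6}
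$$
Next, $l_\theta(s)h_\theta'(s')-\varpi(s)$ vanishes at $\theta=0$. Lemma B.1 with $t=0$ gives
$$
|\Lambda^{s,s'}(w)-\varpi(s)\rho(w)|\le C\sum_j\omega_j(2^jR)^{q-1}(R+|w|)^{-d-q}\le CR^{-1}\rho(w).
$$
By Step 2, the bound (5) applies to every nonzero term in (4). Hence, almost surely and for all $n$, $s$ and $w$,
$$
|f_n(s,Y_n'+w)-\varpi(s)\rho(w)|\le C(R^{-1}+R^{-q})\,\rho(w).\tag{7}
$$
As $\min_s\varpi(s)>0$, the $f_n$ are strictly positive probability densities for large $R$.

<u>Step 5: Conclusion.</u> Lemma 1 gives a causal coupling in which every $D_n$ has density at most $2\rho$. Thus
$$
\mathbb P(|D_n|>x)\le C(R/x)^q\qquad(n\ge0).\tag{8}
$$
The first claim follows from $Y_n-Y_n'=D_n-D_0$. The stationary version follows from Lemma B.2. Applying the result with an exponent in $(q,p-2)$ gives $W_{\rm c}(N,q)=O(N)$. ∎

For Remark 2, take $h'=1$ and $m=3$. In the $k$-th summand of (4), replace $\lambda'$ by $\mathbb E[e^{i\theta\cdot X_{k+1}'}\mid\mathcal G_k]$. These random functions have uniformly bounded derivatives and agree with $\lambda$ to second order. Steps 2–4 and the bound (8) are unchanged.

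### B.3 Proof of Theorem 1(2) and 1(3)

*Part 2.* Suppose that $\liminf_NW_{\rm c}(N,q)/N<\infty$. By Lemma B.2 and Fatou's lemma, there is a stationary causal coupling with $\mathbb E|D_0|^{p-2}<\infty$. In this coupling, let $\mathcal G_n$ be the entire past of the output.

<u>Step 1: A Fourier identity.</u> Choose a unit vector $e$ with $\lambda(te)-\lambda'(te)\sim bt^p$ as $t\downarrow0$, where $b\ne0$. With $\theta=te$, put
$$
\Phi_n=\frac{\mathbb E[e^{i\theta\cdot D_n}h_\theta(S_n)\mid\mathcal G_n]}{h_\theta'(S_n')},\qquad K_n=e^{i\theta\cdot Y_n'}\,\frac{h_\theta'(S_n')}{h_\theta'(S_0')}.
$$
The $K_n$ are uniformly bounded for small $t$, and $\mathbb E[K_n\mid\mathcal G_0]=\lambda'^n$. Causality and the identity $D_n+Y_n'=D_0+Y_n$ give $\mathbb E[K_n\Phi_n\mid\mathcal G_0]=\lambda^n\Phi_0$. Thus, for every deterministic number $a$,
$$
\mathbb E[K_n(\Phi_n-a)\mid\mathcal G_0]=\lambda^n(\Phi_0-a)+(\lambda^n-\lambda'^n)\,a.\tag{9}
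$$

<u>Step 2: The low-order coefficients are constant.</u> By dominated convergence,
$$
\Phi_n=\sum_{j=0}^{p-2}m_j(n)\,t^j+o(t^{p-2})\quad\text{in }L^1 .
$$
Here $m_0=1$, and each $m_j(\cdot)$ is stationary, integrable and adapted to $(\mathcal G_n)$.

Suppose that $m_0,\dots,m_{j-1}$ are constants, where $j\le p-2$. In (9), take $n=1$ and $a=\sum_{i<j}m_it^i$. Divide by $t^j$ and let $t\to0$. Since $K_1\to1$ boundedly, we get $\mathbb E[m_j(1)\mid\mathcal G_0]=m_j(0)$.

Stationarity and the equality case of Jensen's inequality for $\sqrt{1+|z|^2}$ now give $m_j(1)=m_j(0)$ almost surely. The output is ergodic, so $m_j$ is constant. By induction, all the coefficients are constant.

<u>Step 3: Contradiction.</u> Take $a=\sum_{j\le p-2}m_jt^j$, which tends to $1$. Then (9) gives $\lambda^n-\lambda'^n=o(t^{p-2})$, uniformly in $n$. But for $n=\lfloor t^{-2}\rfloor$,
$$
|\lambda^n-\lambda'^n|\sim\exp(-e^\top\Sigma e/2)\,|b|\,t^{p-2}.
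$$
This contradiction proves part 2.

*Part 3.* Since $\mathbb E[e^{i\theta\cdot Y_n}h_\theta(S_n)]=\lambda(\theta)^n$, we have $\mathbb Ee^{i\theta\cdot Y_n}=\lambda(\theta)^n+O(|\theta|)$ uniformly in $n$. The same holds for the output.

Take $\theta=un^{-1/p}$. For a suitable fixed $u$, the difference $|\lambda^n-\lambda'^n|$ stays bounded away from zero. Hence so does $\mathbb E|e^{i\theta\cdot(Y_n-Y_n')}-1|$, uniformly over couplings. It follows that $\mathbb P(|Y_n-Y_n'|>cn^{1/p})\ge c$ for some $c>0$ and all large $n$. ∎

## Appendix C Omitted proofs in Section 4

### C.1 Upper bounds in Theorem 2

We keep the filters (4) and change the sampling rule of Lemma 1. The aim is for each pair $(X_n,X_n')$ to have approximately a prescribed law $\gamma$.

<u>Step 1: Regular static couplings.</u> In the definition of $\mathsf T$, we may restrict to couplings
$$
\gamma=(1+\chi)\,\nu\otimes\nu',\qquad\chi\text{ bounded, with bounded support and }\inf\chi>-1.\tag{10}
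$$
To see this, take a bounded set $\mathcal K$ with $\nu(\mathcal K)>1-\epsilon$ and a finite partition of $\mathcal K$. Let $\Pi$ be the orthogonal projection in $L^2(\nu)$ onto the centered functions that are constant on cells and vanish off $\mathcal K$. Its kernel is bounded, supported in $\mathcal K\times\mathcal K$, and at least $-1/\nu(\mathcal K)$.

Thus $Pf=\int f\,d\nu+(1-\epsilon)\Pi f$ is a self-adjoint Markov operator whose density is bounded away from zero. Define $P'$ in the same way for $\nu'$. Applying these two kernels to the coordinates of any $\gamma$ produces a coupling of the form (10). Its conditional mean is $P'\,\mathbb E_\gamma[(P\,\mathrm{id})(X)\mid X'=\cdot\,]$. As $\epsilon\to0$ and the meshes shrink, $P$ and $P'$ tend strongly to the identity. The new residuals therefore tend to $r_\gamma$ in $L^2$.

Fix a coupling of the form (10). Below, $o(\cdot)$ refers to $R\to\infty$ and is uniform in $n$, in position and in the history.

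<u>Step 2: The sampling rule.</u> In the i.i.d. case, $\Lambda=\rho$. Given $\mathcal G_{n-1}$, write
$$
a(v)=f_{n-1}(Y_{n-1}'+v),\qquad b_{x'}(v)=f_n(Y_{n-1}'+v)\big|_{X_n'=x'} .
$$
By (2), $\bar b:=a*\nu=\int b_{x'}\,\nu'(dx')$. Define
$$
J(v,x,x')=\frac{a(v-x)\,b_{x'}(v)}{\bar b(v)}+\bar b(v)\chi(x,x').
$$
Then $\int J\,\nu'(dx')=a(v-x)$ and $\int J\,\nu(dx)=b_{x'}(v)$.

By (3) and (7), the ratio $a(v-x)b_{x'}(v)/\bar b(v)^2$ tends to $1$ uniformly on the support of $\chi$. For large $R$, it follows that $J$ is positive and comparable to its first term.

Given $x=X_n$ and $v=D_{n-1}+X_n$, draw $X_n'$ from $J(v,x,x')\,\nu'(dx')/a(v-x)$. Given $\mathcal G_{n-1}$, the pair $(v,X_n')$ then has law $b_{x'}(v)\,dv\,\nu'(dx')$. The induction in Lemma 1 applies. We obtain a causal coupling with the same filters, so (7) and (8) still hold.

<u>Step 3: The conditional law of the output.</u> Given $\mathcal F_{n-1}$, with $D_{n-1}=w$, the density of $X_n'$ with respect to $\nu'$ is
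$$
Q(w,x')=\int\frac{b_{x'}(w+x)}{\bar b(w+x)}\,\nu(dx)+\int\frac{\bar b(w+x)-\bar b(w)}{a(w)}\,\chi(x,x')\,\nu(dx).\tag{11}
$$
Here we used $\int\chi(x,x')\,\nu(dx)=0$.

Put $u=\nabla\log\rho$. By (3), we have $|u|\le C/R$, $|\nabla u|\le C/R^2$ and $\rho(v+x)\le C(1+|x|)^{d+q}\rho(v)$.

By (4),
$$
b_{x'}(v)=\rho(v-x')+\sum_{k<n}M_{k,n}\,G_{n-1-k}(v+Y_{n-1}'-Y_k').
$$
The function $\bar b$ has the same form, with $\rho*\nu'$ in place of $\rho(\cdot-x')$ and $M_{k,n-1}$ in place of $M_{k,n}$. The bound (5) applies to every nonzero term of either sum. Hence $|\nabla^k(\bar b-\rho)|=o(R^{-k})\rho$ for $k\le2$, and
$$
\big|b_{x'}-\bar b-\rho(\cdot-x')+\rho*\nu'\big|\le\xi_n\rho,\qquad\xi_n=\sum_{k<n}|M_{k,n}-M_{k,n-1}|\,\epsilon_{n-1-k}.
$$
By (6), $\xi_n\le CR^{-q}$. The numbers $d_t=\|M_{k,k+t+1}-M_{k,k+t}\|_{L^2(\mu')}$ do not depend on $k$, and $\sum_td_t^2\le4$. The Minkowski and Cauchy–Schwarz inequalities, together with (6), give
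$$
\|\xi_n\|_{L^2(\mu')}\le\sum_td_t\epsilon_t\le CR^{-1-q}.
$$

Now Taylor expand in (11), recalling that the steps are centered. The first integral has leading part $1-u(w)\cdot x'$. The second has leading part $u(w)\cdot\int x\,\chi(x,x')\,\nu(dx)=u(w)\cdot\mathbb E_\gamma[X\mid X'=x']$. Therefore
$$
Q(w,x')=1-u(w)\cdot r_\gamma(x')+o(R^{-1})(1+|x'|)^C+O(\xi_n).\tag{12}
$$

<u>Step 4: The KL term.</u> Since $J$ is comparable to its first term, (3) and (7) give $|\log Q|\le C\log(2+|x'|)$. Fix a small $c_1>0$. On $\{|x'|\le R^{c_1}\}$, the density $Q$ tends to $1$ uniformly by (12). The complement contributes $o(R^{-2})$ to either KL divergence, because $\nu'$ has all moments.

The integrands of the two divergences are $Q-1-\log Q$ and $Q\log Q-Q+1$. Both are asymptotic to $\frac12(Q-1)^2$ as $Q\to1$. By (7), (12) and the $L^2$ bound on $\xi_n$,
$$
\mathrm{KL}_n^{(2)}=\frac12\int u^\top A_\gamma u\;\rho\,dw+o(R^{-2}).\tag{13}
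$$
Together with (8), this proves part 1.

<u>Step 5: Optimizing the profile.</u> Fix a positive definite matrix $\Gamma$. Choose $\varphi=\psi^2$, where $\psi$ is real, $\widehat\psi\in C_c^\infty$ and $\int\psi^2=1$. We can take $\psi$ arbitrarily close, in the Schwartz topology, to the square root of the $\mathcal N(0,\Gamma)$ density. Then
$$
m_2=\int|w|^2\varphi\qquad\text{and}\qquad I=4\int\nabla\psi^\top A_\gamma\nabla\psi
$$
are arbitrarily close to $\operatorname{tr}\Gamma$ and $\operatorname{tr}(A_\gamma\Gamma^{-1})$. By convexity of Fisher information, the integral in (13) is at most $I/R^2$.

Taking $R=\beta^{1/4}$ and using (7),
$$
\limsup_{\beta\to\infty}\beta^{-1/2}\,\Psi(\beta,\ell\sqrt\beta)\le m_2+\eta\ell+\tfrac12I .
$$
Let $\eta\to0$, and then optimize over $\psi$, $\Gamma$ and $\gamma$. Since
$$
\inf_{\Gamma\succ0}\Big\{\operatorname{tr}\Gamma+\tfrac12\operatorname{tr}(A_\gamma\Gamma^{-1})\Big\}=\sqrt2\,\operatorname{tr}\big(A_\gamma^{1/2}\big),
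$$
we obtain the upper bound in part 2.

If $p\ge5$, take $q\in(2,3)$. The components $j\ge1$ of $\rho$ then contribute at most $C\eta R^2$ to its second moment, so the same bound holds with $L=\infty$. The upper bound in part 3 follows from $\Psi_2\le\Psi$. ∎

### C.2 Lower bounds in Theorem 2

Set $L=\ell\sqrt\beta$ and $\theta=\sqrt{d/L}$, and define $V(w)=\big(\sin(\theta w_j)/\theta\big)_{j\le d}$. Then $|V(w)|^2\le|w|^2\wedge L$.

Write $\overline{\mathbb E}=\frac1N\sum_{n\le N}\mathbb E$. We omit boundary terms that vanish as $N\to\infty$ with $\beta$ and $\ell$ fixed. It suffices to consider couplings with objective at most $C_0\sqrt\beta$, where $C_0=\sqrt2\,\mathsf T+1$. For these couplings and large $N$,
$$
\Delta^2:=L^{-1}\,\overline{\mathbb E}\big[|D_n|^2\wedge L\big]\le\frac{2C_0}\ell,\qquad\overline{\mathbb E}\,|e^{i\theta D_{n,j}}-1|^2\le C\Delta^2 .
$$

<u>Step 1: An entropy inequality.</u> Let $|\phi|\le\frac12$. The variational formula for KL gives
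$$
\mathrm{KL}(\nu',Q)\ge\int\phi\,dQ+\int\log(1-\phi)\,d\nu',\qquad\mathrm{KL}(Q,\nu')\ge\int\phi\,dQ-\int(e^\phi-1)\,d\nu'.
$$
Both right-hand sides are at least $\int\phi\,dQ-\int(\phi+\frac12\phi^2+|\phi|^3)\,d\nu'$.

Let $g:\mathbb R^d\to\mathbb R^d$ be centered under $\nu'$, with $\int gg^\top d\nu'\preceq\mathrm{Id}$ and $\|g\|_\infty\le C\beta^{1/8}$. Apply the inequality conditionally on $\mathcal F_{n-1}$, with $\phi=\sqrt{2/\beta}\;V(D_{n-1})\cdot g$. This function tends to zero uniformly as $\beta\to\infty$. We obtain
$$
\beta\,\mathrm{KL}_n^{(2)}+(1+o(1))\,\mathbb E\big[|D_{n-1}|^2\wedge L\big]\ \ge\ \sqrt{2\beta}\;\mathbb E\big[V(D_{n-1})\cdot g(X_n')\big].\tag{14}
$$
This step does not use causality. The analogous bound holds for $\mathrm{KL}_n^{(1)}$ and $X_n$.

<u>Step 2: A dual function.</u> On centered functions in $L^2(\nu';\mathbb R^d)$, the map $r\mapsto\operatorname{tr}\big[(\int rr^\top d\nu')^{1/2}\big]$ is a nuclear norm. Its dual unit ball is $\{g:\int gg^\top d\nu'\preceq\mathrm{Id}\}$.

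The set $\{r_\gamma\}$ is convex and does not meet the open ball of radius $\mathsf T$. Separation gives $g$ in the dual ball with $\int g\cdot r_\gamma\,d\nu'\ge\mathsf T$ for all $\gamma$. The $r_\gamma$ are bounded in $L^2$. Truncating, centering and rescaling therefore give a bounded centered $g$ in the dual ball with
$$
\mathbb E_\gamma\big[g(X')\cdot(X'-X)\big]\ge\mathsf T-\epsilon/2\qquad\text{for every }\gamma.\tag{15}
$$

<u>Step 3: The output must reveal the error.</u> Let the coupling be causal, and fix a coordinate $j$. Put $\psi_n=\mathbb E[e^{i\theta D_{n,j}}-1\mid\mathcal G_n]$, and evaluate $\lambda$ and $\lambda'$ at $\theta e_j$. Causality and the identity $D_n+X_n'=D_{n-1}+X_n$ give
$$
\alpha_n:=\mathbb E[e^{i\theta X_{n,j}'}\psi_n\mid\mathcal G_{n-1}]=\lambda\psi_{n-1}+\lambda-\lambda'.
$$
Let $\zeta_n=e^{i\theta X_{n,j}'}\psi_n-\alpha_n$. Then $\mathbb E|\zeta_n|^2=\mathbb E|\psi_n|^2-\mathbb E|\alpha_n|^2$. Since $p\ge3$, we also have $|\alpha_n|^2\ge(1-C\theta^2)|\psi_{n-1}|^2-C\theta^3$. Telescoping yields
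$$
\overline{\mathbb E}|\zeta_n|^2\le C\theta^2(\Delta^2+\theta).
$$
The function $g_j$ is centered, and $X_n'$ is independent of $\mathcal G_{n-1}$. Hence
$$
\Big|\overline{\mathbb E}\big[g_j(X_n')e^{i\theta D_{n,j}}\big]\Big|=\Big|\overline{\mathbb E}\big[g_j(X_n')e^{-i\theta X_{n,j}'}(\alpha_n+\zeta_n)\big]\Big|\le C\theta(\Delta+\sqrt\theta).
$$
On the other hand, with $Z=X_{n,j}-X_{n,j}'$,
$$
e^{i\theta D_{n,j}}=e^{i\theta D_{n-1,j}}+i\theta Z+O\big(\theta|Z|\,|e^{i\theta D_{n-1,j}}-1|+\theta^2Z^2\big).
$$
Multiply by $g_j(X_n')/\theta$, average, take imaginary parts and sum over $j$. Each pair $(X_n,X_n')$ couples $\nu$ and $\nu'$, so (15) gives
$$
\overline{\mathbb E}\big[V(D_{n-1})\cdot g(X_n')\big]\ge\mathsf T-\epsilon/2-C(\Delta+\sqrt\theta).
$$
Choose $\ell$ so large that $C\Delta\le\epsilon/2$. Insert this bound into (14) and let $\beta\to\infty$. This proves the lower bound in part 2. The untruncated bound follows from $\Psi(\beta,\infty)\ge\Psi(\beta,L)$.

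<u>Step 4: Couplings that are not causal.</u> The bounded function $F(w)=\sum_j(1-\cos\theta w_j)/\theta^2$ has gradient $V$. Telescoping $F(D_n)-F(D_{n-1})$ and expanding to second order gives
$$
\overline{\mathbb E}\big[V(D_{n-1})\cdot(X_n'-X_n)\big]=\tfrac12\,\overline{\mathbb E}|X_n-X_n'|^2+O(\Delta+\theta).
$$
For large $\ell$ and $\beta$, one of $\overline{\mathbb E}[V(D_{n-1})\cdot X_n']$ and $-\overline{\mathbb E}[V(D_{n-1})\cdot X_n]$ is therefore at least $\mathcal W_2^2(\nu,\nu')/5$.

Apply (14), or its analogue for the input, with $g$ equal to the centered version of $\pm\|\Sigma\|^{-1/2}\,x\,\mathbf 1\{|x|\le\beta^{1/8}\}$. The truncation error is $o(1)$, because $|V|\le\sqrt L$ and all moments are finite. Thus $\Psi_2(\beta,L)\ge c\sqrt\beta$ for some $c>0$, which completes part 3. ∎
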